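# The Complexity of Worst-Case Randomization Inference for Always-Reporters

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang and Yu (2026) test for an effect on always-reporters by maximizing a studentized randomization p-value over exponentially many reporting tables. We ask how many of these tables matter. Sort the treated reporters by outcome, and call a maximal block of consecutive ranks in a table a run. We show that tables with $O(\varepsilon^{-2}\log(1/\varepsilon))$ runs attain the maximum to within $\varepsilon$, with no assumption on the outcomes. This gives a polynomial-time approximation scheme for each of the three statistics of Chang and Yu. For the studentized Hájek statistic and outcomes with polylogarithmically many digits, inverse-polynomial accuracy is reached in quasi-polynomial time whenever the p-value is at most $1/2$. Under the randomized exponential time hypothesis, polynomial time does not suffice for this task. We also find the table that minimizes the statistic itself, so the asymptotic Hájek test needs only a sort.

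## 1 Introduction

When treatment can only increase the chance that an outcome is reported, every control reporter is an always-reporter, but only an unknown subset of the treated reporters are. Lee (2009) bounds the average effect on always-reporters by taking this subset to be the lowest or the highest treated outcomes. Chang and Yu (2026) instead compute a randomization p-value for every possible subset, or *reporting table*, and keep the largest. With studentized statistics, their test is exact under the sharp null and asymptotically valid under the weak null.

Studentization makes the maximization difficult. Raising a treated outcome changes the estimate, its standard error and the reference distribution, so Lee's tables need not be the least favorable ones. For outcomes with $K$ support points, Chang and Yu enumerate up to $n^K$ tables. For other outcomes they bound the maximum by integer programs, which took up to 75,000 seconds in their simulations with $n=100$. This raises the question of what a least favorable table looks like, and whether an exponential search is needed to find it.

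We give three results on the p-value, for experiments in which both arms of each retained table hold a fixed share of the sample.

1. Any fixed accuracy is attainable in polynomial time, for all three statistics and arbitrary real outcomes (Theorem 1).
2. For the Hájek statistic and integer outcomes with range $M$, accuracy $\varepsilon$ needs only about $\log(1/\varepsilon)\log M$ runs, for p-values up to $1/2$ (Theorem 2). On an integer scale with $K$ points and at fixed accuracy, $n^K$ tables are replaced by $n^{O(\log K)}$.
3. For every $\kappa>1$, accuracy $n^{-\kappa}$ cannot be reached in time $n^{o(\log n)}$ under the randomized exponential time hypothesis (Theorem 3). For the Hájek statistic, Theorem 2 solves the same instances in time $n^{O(\log^3 n)}$.

The p-value of a single table is easy to simulate to accuracy $n^{-\kappa}$. The lower bound therefore concerns the search over tables, and not the cost of enumerating assignments.

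The upper bounds cannot rest on a normal approximation to the statistic, which fails when a few outcomes dominate. We use two other facts. First, the extreme members of a table spread out the randomization distribution enough to hide a rearrangement of its middle members. Second, the studentized p-value is monotone, up to an exponentially small error, under changes that are shared among many units.

Section 2 states the problem, Section 3 gives the procedure, Section 4 gives its guarantees and the lower bound, and Section 5 discusses implementation. Proofs are in the appendices.

### 1.1 Related Literature

Nolen and Hudgens (2011) develop randomization tests within a partly observed principal stratum. Li, Sheng and Yu (2025) obtain closed-form worst cases under attrition for rank statistics. Such closed forms rely on monotonicity properties of the kind studied by Caughey et al. (2023), which studentized statistics lack. We know of no earlier approximation scheme or lower bound for the studentized problem.

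A nearby literature asks whether deleting observations can overturn an estimate (Broderick, Giordano and Meager, 2020). Freund and Hopkins (2023) settle this by sorting for the sign of a difference in means. Moitra and Rohatgi (2022) prove hardness for regression as the dimension grows. Our objective is a randomization p-value, and it is hard without any covariates.

The closest algorithmic work is Daskalakis et al. (2014), who approximately maximize the tail probability of a linear form over a simplex of weights. Here the statistic is nonlinear, the feasible set is discrete, and the threshold moves with the solution. The marking argument for Theorem 2 adapts the critical index of Servedio (2007). Lemma 3 adapts the antichain argument of Erdős (1945), and Lemma 4 is a discrete form of a classical moment argument (Karlin and Studden, 1966). Splitting an instance into groups to obtain a hard $d$-SUM problem is a standard device; see Pătraşcu and Williams (2010).

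## 2 Setup, Dataset and Computational Framework

### 2.1 Notation

A completely randomized experiment treats $n_1$ of $n$ units. Let $\mathcal C$ be the set of the $r_0$ control reporters. Label the $r_1$ treated reporters by rank, so that $y_1\le\dots\le y_{r_1}$. The dataset is fixed throughout.

A *table* is a nonempty set $S\subseteq\{1,\dots,r_1\}$. Write $k=|S|$, $U=S\cup\mathcal C$ and $N=k+r_0$. For a set $H$ of reporters, let $\bar y_H$ be its mean outcome and let $Q_H=\sum_{i\in H}(y_i-\bar y_H)^2$.

### 2.2 Test Statistics

Redraw the assignment of all $n$ units. Let $G$ be the treated part of $U$, and put $\ell_1=|G|$ and $\ell_0=N-\ell_1$. Define

$$
\mu_S(G)=\bar y_G-\bar y_{U\setminus G},\qquad
s_S(G)=\Big(\frac{Q_G}{\ell_1^2}+\frac{Q_{U\setminus G}}{\ell_0^2}\Big)^{1/2},\qquad
t_S(G)=\frac{\mu_S(G)}{s_S(G)} .
$$

We set $0/0=0$, read other divisions by zero as $\pm\infty$, and set $t_S(G)=0$ if an arm is empty. The statistics of Chang and Yu are

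$$
T_S(G)=t_S(G)^2+g_k(\ell_1),\qquad g_k(\ell)=\psi\Big(\frac{\ell-\mathbb E\ell_1}{\operatorname{sd}(\ell_1)}\Big).
$$

The choices $\psi(z)=0$, $z^2$ and $\min(z,0)^2$ give $\mathcal T^0$ (the Hájek statistic, here squared), $\mathcal T^1$ and $\mathcal T^2$. In each case $g_k\ge0$ and $\mathbb E g_k(\ell_1)\le1$. The observed values, obtained at $G=S$, are written $\mu(S)$, $s(S)$, $t(S)$ and $T(S)$.

### 2.3 Problem Statement

Let $\mathcal K$ be the set of retained table sizes. The pretest of Chang and Yu at level $\beta$ retains $k$ when $\mathbb P(\ell_1\le k)\ge\beta$ for tables of size $k$. The task is to compute

$$
p^{\rm worst}=\max_{S:\,|S|\in\mathcal K}p(S),\qquad p(S)=\mathbb P\big(T_S(G)\ge T(S)\big).
$$

Their level-$\alpha$ test rejects when $p^{\rm worst}\le\alpha-\beta$.

## 3 Computational Procedure

A *run* of $S$ is a maximal set of consecutive ranks contained in $S$. Lee's tables have one run. At most $n^{2R}$ tables have $R$ or fewer runs. Let $p_R$ be the largest p-value among those with size in $\mathcal K$, so that $p_R\le p^{\rm worst}$.

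**Algorithm 1 (Search over tables with few runs).**

- **Input:** the dataset, $\mathcal K$, a number of runs $R$, an accuracy $\varepsilon$ and a failure probability $\zeta$.
- **Step 1:** List the tables with size in $\mathcal K$ and at most $R$ runs.
- **Step 2:** Estimate each $p(S)$ from $\lceil 8\varepsilon^{-2}\log(2n^{2R}/\zeta)\rceil$ simulated assignments.
- **Step 3:** Return $\hat p$, the largest estimate plus $3\varepsilon/4$.

## 4 Computational Guarantees

### 4.1 Randomization-Based Procedures

**Assumption 1.** For a given $r\in(0,1/2]$, we have $r_0\ge rn$ and $k\ge rn$ for all $k\in\mathcal K$.

**Remark 1.** The assumption involves only observed counts. Suppose $n_1,r_0\ge\rho n$ and $\beta>0$. Then Hoeffding's inequality shows that the pretest enforces it with $r=\rho^2/2$ for large $n$.

Below, $C$ and $c$ denote positive constants that depend only on $r$.

**Theorem 1.** *Under Assumption 1, for each of $\mathcal T^0,\mathcal T^1,\mathcal T^2$, all real outcomes and all $R\ge2$,*

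$$
p^{\rm worst}\le p_R+C\sqrt{\frac{\log R}{R}} .
$$

For outcomes recorded to finite precision, the error for $\mathcal T^0$ decays almost exponentially in $R$.

**Theorem 2.** *Suppose that Assumption 1 holds, that the statistic is $\mathcal T^0$, and that the treated outcomes are integers in an interval of length $M\ge2$. For $\varepsilon\in(0,1/2]$ put $L=\lceil C\log(1/\varepsilon)\rceil$ and $R_0=1+L\log(LM)$.*

*(i) If $R\ge 4L+1+R_0$, then $\min\{p^{\rm worst},1/2\}\le p_R+\varepsilon$.*

*(ii) Let $k\in\mathcal K$, and suppose Lee's lower table $\{1,\dots,k\}$ has $\mu\ge0$. Then some table obtained from it by exchanging at most $R_0$ members has a p-value within $\varepsilon$ of the largest among tables of size $k$. The same holds for Lee's upper table if it has $\mu\le0$.*

**Corollary 1.** *Under Assumption 1, let $R=\lceil C\varepsilon^{-2}\log(2/\varepsilon)\rceil$. Then with probability at least $1-\zeta$,*

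$$
p^{\rm worst}\le\hat p\le p^{\rm worst}+\varepsilon .
$$

*In the setting of Theorem 2, the value of $R$ given there for accuracy $\varepsilon/2$ yields $\min\{p^{\rm worst},1/2\}\le\hat p\le p^{\rm worst}+\varepsilon$ with the same probability. The algorithm uses $n^{O(R)}\varepsilon^{-2}\log(2/\zeta)$ arithmetic operations.*

*Proof.* By Hoeffding's inequality and a union bound, all estimates are accurate to $\varepsilon/4$ with probability at least $1-\zeta$. Apply Theorem 1 or 2 with error $\varepsilon/2$. ∎

**Remark 2.** Let $\beta+\zeta<\alpha\le1/4$, and reject when $\hat p\le\alpha-\beta-\zeta$. Outside an event of probability $\zeta$, this implies rejection by the Chang–Yu test at level $\alpha-\zeta$. Both of their validity guarantees therefore carry over at level $\alpha$. For this purpose $r$ can be read from the data, since it affects only the running time.

The next result limits any improvement. The randomized exponential time hypothesis says that bounded-error algorithms for 3-SAT need time exponential in the number of variables. By the sparsification lemma (Impagliazzo, Paturi and Zane, 2001) and the textbook reduction, it rules out a bounded-error $2^{o(v)}$ algorithm for Subset Sum on $v$ integers of $O(v)$ bits.

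**Theorem 3.** *Fix $\beta\in(0,1/2)$, $\kappa>1$ and one of $\mathcal T^0,\mathcal T^1,\mathcal T^2$, and let $\mathcal K$ be given by the pretest. Consider datasets that satisfy Assumption 1 with $r=1/7$, have integer outcomes of at most $(\log n)^2$ bits, and have $p^{\rm worst}<0.05$. Under the randomized exponential time hypothesis, no algorithm with running time $n^{o(\log n)}$ computes $p^{\rm worst}$ to within $n^{-\kappa}$, with probability at least $2/3$, on all such datasets.*

**Remark 3.** For $\mathcal T^0$, Corollary 1 performs exactly this task in time $n^{O(\log^3n)}$. Under the hypothesis, the task is thus neither solvable in polynomial time nor NP-hard.

**Remark 4.** With $\lceil n^{2\kappa+2}\rceil$ simulated assignments, all $2^{r_1}$ Monte Carlo p-values are accurate to $n^{-\kappa}$ with probability tending to one. So the hypothesis also rules out a polynomial-time algorithm for the Monte Carlo maximization posed by Chang and Yu.

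### 4.2 Asymptotic-Distribution-Based Procedures

With asymptotic critical values, one only needs to know whether some table of size $k$ has $t(S)^2$ at most a given threshold. Chang and Yu decide this by bisection over mixed-integer quadratic programs. They also show that the variance is maximized by a union of lowest and highest outcomes. The same family minimizes the studentized statistic, and only its first few members are needed. Let $S_{k,j}$ consist of the $k-j$ lowest and the $j$ highest ranks.

**Theorem 4.** *Let $2\le k\le r_1$ and $r_0\ge1$.*

*(i) If $\mu(S_{k,0})>0$, then $t_{\min}=\min_{|S|=k}t(S)$ is attained at some $S_{k,j}$ with $j<t_{\min}^2$. The mirror statement holds if $\mu(S_{k,k})<0$.*

*(ii) If $\mu(S_{k,0})\le0\le\mu(S_{k,k})$, then some $S_{k,j}$ has $t^2\le k/(k-1)$.*

## 5 Implementation

Theorem 4 can be used as it stands. At the critical value $1.96$, it suffices to examine Lee's tables with at most three outcomes from the opposite extreme put back. After sorting and forming cumulative sums of $y_i$ and $y_i^2$, each such table costs $O(1)$ operations. At any fixed level up to $0.15$, the asymptotic test based on $\mathcal T^0$ is therefore computed exactly in $O(n\log n)$ operations.

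For $\mathcal T^1$ and $\mathcal T^2$, the threshold for $t^2$ is the critical value minus $g_k(k)$. Theorem 4 then decides every size except those in case (ii) whose threshold lies in $[0,k/(k-1))$. Counting these as non-rejections preserves validity.

Theorems 1 and 2 are worst-case guarantees. Their constants are effective but large, and we make no claim that Algorithm 1 beats integer programming at $n=100$. We have not proved Theorem 2 for $\mathcal T^1$ or $\mathcal T^2$. We have also not closed the gap between the exponents $\log n$ and $\log^3n$.

## Appendix A. Proofs of Theorems 1 and 2

Section A.1 collects notation and cited results. Section A.2 proves four lemmas. Theorem 1 follows in Section A.3 and Theorem 2 in Section A.4.

### A.1 Notation and Cited Results

Fix a table $S$ with size in $\mathcal K$, and put $\sigma^2=Q_U$. Call $G$ *balanced* if $\ell_1,\ell_0\ge rN/2$. By Assumption 1, $G=S$ is balanced and $n_1/n\in[r,1-r]$. Given $\ell_1$, the set $G$ is a uniform subset of $U$. Negating all outcomes and reversing the ranks preserves p-values and runs, so we may assume $\mu(S)\ge0$ when convenient.

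Let $X$ be the sum of a simple random sample of size $\nu$ from $x_1,\dots,x_h$, and put $Q=\sum(x_i-\bar x)^2$. Then $\operatorname{Var}X=\frac{\nu(h-\nu)}{h(h-1)}Q\le Q$. We use three known facts, with absolute constants.

- **(F1)** $\mathbb P(|X-\mathbb EX|\ge z)\le4\exp\big(-z^2/(2\sum x_i^2)\big)$. This is Hoeffding's inequality for negatively associated indicators (Joag-Dev and Proschan, 1983), applied to the positive and negative $x_i$ separately.
- **(F2)** $X$ can be coupled with a normal variable of the same mean and variance so that their expected distance is at most $C\max|x_i-\bar x|$ (Goldstein, 2007, Theorem 5.1).
- **(F3)** If $Q>0$ and $f=\nu/h\in(0,1)$, then $X$ is within Kolmogorov distance $C\sum|x_i-\bar x|^3/\big(Q^{3/2}\sqrt{f(1-f)}\big)$ of that normal variable (Höglund, 1978).

### A.2 Auxiliary Lemmas

**Lemma 1.** *Suppose $\sigma>0$.*

*(a) $G$ is balanced except with probability $Ce^{-cN}$.*

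*(b) If $G$ is balanced, then $Ns_S(G)\le2\sigma/r$. If also $|t_S(G)|\le2\sqrt N$, then $Ns_S(G)\ge\sigma/\sqrt2$.*

*(c) For $0<x\le2\sqrt N$, we have $\mathbb P(|t_S(G)|\ge x)\le Ce^{-cx^2}$.*

*Proof.* Part (a) is (F1) applied to the indicator of $U$ among all $n$ units. The first bound in (b) follows from $Q_G+Q_{U\setminus G}\le\sigma^2$. The second follows from

$$
\sigma^2=Q_G+Q_{U\setminus G}+\frac{\ell_1\ell_0}{N}\mu_S(G)^2\le N^2s_S(G)^2+\frac N4\mu_S(G)^2 .
$$

If $|t_S(G)|\ge x$, the same display gives $N|\mu_S(G)|\ge x\sigma/\sqrt2$. Since $\mu_S(G)=\frac{N}{\ell_1\ell_0}\sum_{i\in G}(y_i-\bar y_U)$, part (c) follows from (a) and (F1). ∎

The next lemma is the approximate monotonicity behind Theorem 2.

**Lemma 2.** *Let the statistic be $\mathcal T^0$ and let $L\ge1$. Suppose a bijection from $S$ to another table $S'$ lowers the outcome of member $i$ by $u_i\ge0$. Put $\Delta=\sum u_i$. If $\Delta\le k\mu(S)$ and $\max u_i\le\Delta/L$, then $p(S')\ge p(S)-Ce^{-cL}$.*

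*Proof.* We may assume $\Delta>0$. Then $\sigma>0$, $L\le N$ and $\|u\|_2\le\Delta/\sqrt L$. Put $\eta=r^3/100$, $t=t(S)$ and $t'=t(S')\ge0$. If $t>\eta\sqrt L$, Lemma 1(c) gives $p(S)\le Ce^{-cL}$. So assume $t\le\eta\sqrt L$.

Identify the two tables through the bijection, and set $u_i=0$ on $\mathcal C$. For a fixed split, $s$ is a seminorm of the outcome vector. Hence

$$
|s(S')-s(S)|\le\frac{\Delta}{k\sqrt L}\le\frac{\mu(S)}{\sqrt L}\le\frac{s(S)}2 .
$$

Together with Lemma 1(b), this gives

$$
t-t'=\frac{t\,(s(S')-s(S))+\Delta/k}{s(S')}\ge\frac{\Delta}{3ks(S)}\ge\frac{r\Delta}{6\sigma}.
$$

By Lemma 1 and (F1), the following hold together except with probability $Ce^{-cL}$: $G$ is balanced, $|t_S(G)|\le2\sqrt N$, and $|\sum_{i\in G}u_i-\ell_1\Delta/N|\le\eta\Delta$. For such $G$,

$$
|\mu_{S'}(G)-\mu_S(G)|\le\frac{4\eta\Delta}{r^2N},\qquad |s_{S'}(G)-s_S(G)|\le\frac{2\Delta}{rN\sqrt L}.
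$$

If in addition $|t_S(G)|\ge t$, then

$$
|\mu_{S'}(G)|-t's_{S'}(G)\ \ge\ (t-t')s_S(G)-\frac{4\eta\Delta}{r^2N}-\frac{2\eta\Delta}{rN}\ \ge\ \frac\Delta N\Big(\frac r{6\sqrt2}-\frac{6\eta}{r^2}\Big)>0 .
$$

So every such $G$ that is counted in $p(S)$ is counted in $p(S')$. ∎

Now let $L$ be a positive integer with $k>4L$. Call the $2L$ lowest and the $2L$ highest members of $S$ *outer*, and the rest *inner*. The *window* is the set of ranks strictly between the $2L$-th lowest and the $2L$-th highest member. Let $y_-$ and $y_+$ be the outcomes of these two members, and put $\gamma=y_+-y_-$. For $L<j\le2L$, pair the $j$-th lowest member with the $j$-th highest. The two outcomes in a pair differ by at least $\gamma$.

Suppose $x$ lies in $[y_-,y_+]$ or is the outcome of a paired unit. Then $S$ has at least $L$ outcomes weakly on each side of $x$. Thus for every real $z$, at least $L$ outcomes in $S$ are at distance $|x-z|$ or more from $z$. It follows that

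$$
|x-\bar y_U|\le\frac\sigma{\sqrt L},\qquad|x-\bar y_S|\le\frac{\sigma}{\sqrt L},\qquad\gamma\le\frac{2\sigma}{\sqrt L}.\tag{1}
$$

Let $\mathcal F$ be the $\sigma$-field generated by the assignments of the unpaired units, the number of treated units in each pair, and any auxiliary randomness independent of the assignment.

**Lemma 3.** *If $\gamma>0$, and $z$ and $\Lambda\ge0$ are $\mathcal F$-measurable, then*

$$
\mathbb P\big(|t_S(G)-z|\le\Lambda\gamma/\sigma\big)\le C(1+\mathbb E\Lambda)/\sqrt L .
$$

*Proof.* Let $J$ be the number of pairs with exactly one treated unit. Given a balanced value of $\ell_1$, each pair is of this kind with probability $\frac{2\ell_1\ell_0}{N(N-1)}\ge r^2/2$. The covariance between two pairs is at most $C/N$. Chebyshev's inequality gives $J\ge cL$ except with probability $C/L$.

Given $\mathcal F$, the set $G$ is determined by $J$ independent fair bits, which say whether the lower or the higher unit of each such pair is treated. Let $G$ be balanced. Obtain $\tilde G$ by switching a nonempty set of bits from lower to higher, and let $\Delta\ge\gamma$ be the increase in the treated total. Then $\mu_S(\tilde G)-\mu_S(G)\ge4\Delta/N$. Write

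$$
Q_G=\sum_{i\in G}(y_i-\bar y_U)^2-\frac1{\ell_1}\Big(\sum_{i\in G}(y_i-\bar y_U)\Big)^2. \tag{2}
$$

By (1), the first term changes by at most $2\Delta\sigma/\sqrt L$. The sum inside the second term is at most $\sqrt{\ell_1}\,\sigma$ in absolute value, so that term changes by at most $2\Delta\sigma/\sqrt{\ell_1}\le C\Delta\sigma/\sqrt L$. The control arm behaves in the same way.

Suppose $|t_S|\le\eta\sqrt L$ at both $G$ and $\tilde G$, where $\eta\le1$. Lemma 1(b) then gives $|s_S(\tilde G)-s_S(G)|\le C\Delta/(N\sqrt L)$. For $\eta$ small in terms of $r$,

$$
t_S(\tilde G)-t_S(G)=\frac{\mu_S(\tilde G)-\mu_S(G)-t_S(G)\,(s_S(\tilde G)-s_S(G))}{s_S(\tilde G)}\ge\frac{c\gamma}\sigma .
$$

Consider the bit vectors for which $|t_S|\le\eta\sqrt L$ and $t_S$ lies in a given interval of length $c\gamma/(2\sigma)$. They form an antichain, so by Sperner's theorem their conditional probability is at most $J^{-1/2}$. Cover the interval in the statement by $C(1+\Lambda)$ such intervals and take expectations. Lemma 1 bounds the events that $G$ is unbalanced or that $|t_S(G)|>\eta\sqrt L$. ∎

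**Lemma 4.** *Let $0\le x_1\le\dots\le x_m\le\gamma$ and $H\subseteq\{1,\dots,m\}$. There is a set $H'$ of the same size, with at most five runs, such that*

$$
\Delta:=\sum_Hx_i-\sum_{H'}x_i\in[0,8\gamma],\qquad\Big|\sum_Hx_i^2-\sum_{H'}x_i^2\Big|\le13\gamma\Delta .
$$

*Proof.* The case $\gamma=0$ is trivial. Otherwise, move members of $H$ one at a time to lower vacant ranks. Stop when the set is an initial segment or its total has fallen by at least $4\gamma$. The total falls by at most $5\gamma$, and the sum of squares falls by at most $2\gamma$ times the fall in the total. If the set is an initial segment, take it as $H'$.

Otherwise call the set $\tilde H$. Maximize $\sum\xi_ix_i^3$ over those $\xi\in[0,1]^m$ for which $\sum\xi_i$, $\sum\xi_ix_i$ and $\sum\xi_ix_i^2$ agree with their values at the indicator of $\tilde H$. By linear programming duality, there is a monic cubic $P$ such that an optimal $\xi$ equals $1$ where $P(x_i)>0$ and $0$ where $P(x_i)<0$.

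Within each block of values tied at a root of $P$, move the mass of $\xi$ to the lowest ranks. At most three fractional entries remain, and their sum is an integer. Round them to $0$ or $1$ while keeping this sum.

The resulting set $H'$ consists of at most two blocks on which $P>0$ and at most three blocks at roots. Rounding changes the total by at most $3\gamma$ and the sum of squares by at most $3\gamma^2$. Hence $\Delta\in[\gamma,8\gamma]$, and the sums of squares differ by at most $13\gamma^2\le13\gamma\Delta$. ∎

### A.3 Proof of Theorem 1

Put $L=\lfloor(R-5)/4\rfloor$. By enlarging $C$, we may assume that $L$ exceeds any constant depending on $r$. Fix $S$ with $\mu(S)\ge0$. If $k\le4L$, then $S$ already has at most $R$ runs.

Otherwise let $H$ be the inner part of $S$. Apply Lemma 4 on the window with $x_i=y_i-y_-$, and form $S'$ by replacing $H$ with $H'$. Then $S'$ has at most $4L+5\le R$ runs. We show that $p(S)\le p(S')+C\sqrt{\log L/L}$.

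If $\gamma=0$, the two tables have the same outcomes. So let $\gamma>0$. Put $t=t(S)$ and $t'=t(S')$, and let $\eta$ be small in terms of $r$. If $t>\eta\sqrt L$, then Lemma 1(c) and Markov's inequality for $g_k$ give $p(S)\le C/L$. So assume $t\le\eta\sqrt L$.

By Lemma 4 and (1), for $z\in\{\bar y_S,\bar y_U\}$,

$$
\Big|\sum_{H}(y_i-z)^2-\sum_{H'}(y_i-z)^2\Big|\le13\gamma\Delta+2\Delta|y_--z|\le\frac{28\Delta\sigma}{\sqrt L}.\tag{3}
$$

*Step 1: the observed statistic.* We have $Q_{S'}=\sum_{S'}(y_i-\bar y_S)^2-\Delta^2/k$. Thus (1) and (3) give $|Q_{S'}-Q_S|\le C\Delta\sigma/\sqrt L$. Lemma 1(b) gives $ks(S)\ge c\sigma$. Therefore $k|s(S')-s(S)|\le C\Delta/\sqrt L$, and $ks(S')\ge c\sigma$ because $L$ is large.

Also $\mu(S')=\mu(S)-\Delta/k$. If $\mu(S')\ge0$, then for small $\eta$,

$$
t\,s(S')-\mu(S')=t\,(s(S')-s(S))+\Delta/k\ge0,
$$

so $0\le t'\le t$. If $\mu(S')<0$, then $|t'|\le\Delta/(ks(S'))\le C\gamma/\sigma$.

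Define $z=(t^2+g_k(k)-g_k(\ell_1))_+^{1/2}$, and define $z'$ in the same way from $t'$. In both cases

$$
z'\le z+C\gamma/\sigma .\tag{4}
$$

Note that $p(S)=\mathbb P(|t_S(G)|\ge z)$, and likewise for $S'$.

*Step 2: a coupling.* Let $G'$ be the treated set for $S'$. We make it agree with $G$ outside the inner part and contain $\nu=|G\cap H|$ members of $H'$. Put

$$
X=\sum_{G\cap H}(y_i-\bar y_U),\qquad Y=\sum_{G\cap H}(y_i-\bar y_U)^2 .
$$

Define $X'$ and $Y'$ from $G'\cap H'$, with the same centering $\bar y_U$.

Given $\nu$, the means of $X$ and $X'$ differ by at most $\Delta\le8\gamma$. Their variances differ by at most $|Q_H-Q_{H'}|\le15\gamma\Delta\le120\gamma^2$. By (F2), the two uniform $\nu$-subsets can be coupled so that $\mathbb E|X-X'|\le C\gamma$. Generate $G'\cap H'$ from $G\cap H$ by this coupling, using auxiliary randomness. Then $G'$ has the correct law.

Given $\nu$, the means of $Y$ and $Y'$ differ by at most $C\gamma\sigma$, by (3). For $i\in H$, the number $(y_i-\bar y_U)^2$ exceeds its minimum over $H$ by at most $2\gamma|y_i-\bar y_U|$. Hence $\operatorname{Var}(Y\mid\nu)\le4\gamma^2\sigma^2$. The same argument and (3) give $\operatorname{Var}(Y'\mid\nu)\le C\gamma^2\sigma^2$. Thus

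$$
\Lambda=1+\frac{|X-X'|}\gamma+\frac{|Y-Y'|}{\gamma\sigma}
$$

is $\mathcal F$-measurable and satisfies $\mathbb E\Lambda\le C$.

*Step 3: comparison.* Put $x=C_1\sqrt{\log L}$. For large $C_1$, Lemma 1 shows that $G$ is balanced with $|t_S(G)|\le x$, except with probability $C/L$. Consider such a $G$.

In each arm, the sums of $y_i-\bar y_U$ for the two tables differ by at most $C\Lambda\gamma$. The sums of their squares differ by at most $C\Lambda\gamma\sigma$. By (2), Cauchy–Schwarz and Lemma 1(b),

$$
|\mu_S(G)-\mu_{S'}(G')|+|s_S(G)-s_{S'}(G')|\le C\Lambda\gamma/N .
$$

Suppose $G$ is counted in $p(S)$ but $G'$ is not counted in $p(S')$. Then $z\le|t_S(G)|\le x$ and $|\mu_{S'}(G')|\le z's_{S'}(G')$. The last display and (4) yield

$$
z\le|t_S(G)|\le z+Cx\Lambda\gamma/\sigma .
$$

By Lemma 3, applied at $z$ and at $-z$, this has probability at most $Cx/\sqrt L$. ∎

### A.4 Proof of Theorem 2

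Choose the constant in the definition of $L$ so that the error in Lemma 2 is at most $\varepsilon$, and so that $L$ is large in terms of $r$.

*Part (i).* Fix $S$ with $\mu(S)\ge0$. As before, we may assume $k>4L$. Put $h=k-4L$. For $0\le j\le h$, let $S_j$ consist of the outer members of $S$, the $h-j$ lowest ranks of the window and the $j$ highest ranks of the window. Each $S_j$ has at most $4L+2$ runs, and $\mu(S_h)\ge\mu(S)\ge0$.

Suppose first that $\mu(S_0)<0$. Then $\gamma>0$. Consecutive values of $\mu(S_j)$ differ by at most $\gamma/k$, so some $S_j$ has $|\mu(S_j)|\le\gamma/k$. Since $ks(S_j)\ge Q_{S_j}^{1/2}\ge\gamma/\sqrt2$, we have $|t(S_j)|\le\sqrt2$. Lemma 1(b) improves this to $|t(S_j)|\le C\gamma/\sigma_j$, where $\sigma_j$ is the value of $\sigma$ for $S_j$. Lemma 3 for $S_j$, with $z=0$, gives $p_R\ge p(S_j)\ge1-C/\sqrt L\ge1/2$.

Suppose now that $\mu(S_0)\ge0$. Mark the lowest inner member of $S$. Any set of marks defines a table $S'$ as follows. Outer and marked members keep their ranks. Each other inner member moves to the rank just above the new rank of its predecessor. Let $u_i\ge0$ be the drop in the outcome of member $i$, and put $\Delta=\sum u_i$. Since $\mu(S')\ge\mu(S_0)\ge0$, we always have $\Delta\le k\mu(S)$.

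While some $u_i$ exceeds $\Delta/L$, mark that member. This sets $u_i$ to zero and increases no other drop, so it multiplies $\Delta$ by at most $1-1/L$. When the first such mark is added, $\Delta<LM$. Since $\Delta$ is an integer, at most $R_0$ marks are added. The final table has at most $4L+1+R_0$ runs and satisfies the hypotheses of Lemma 2. Hence $p_R\ge p(S)-\varepsilon$.

*Part (ii).* Every table of size $k$ has $\mu\ge0$. Given $S$, match $S\setminus\{1,\dots,k\}$ arbitrarily with $\{1,\dots,k\}\setminus S$. Start with no marks, let each unmarked member of the first set move to its partner, and add marks by the rule above. At most $R_0$ members are marked. The final table differs from $\{1,\dots,k\}$ only in these exchanges, and Lemma 2 applies to it. ∎

## Appendix B. Proof of Theorem 3

We build a dataset in which the leading tables all have the same p-value, and in which some assignments tie exactly with the observed statistic. A small perturbation then keeps all of these assignments in the p-value only if the table solves a $d$-SUM instance.

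### B.1 The Source Problem

Take a Subset Sum instance with $v$ positive integers of $O(v)$ bits and target $b$, where $v$ is large. Choose an odd prime $d\in[\sqrt v,2\sqrt v]$, and split the integers into $d$ groups of size at most $\lceil\sqrt v\rceil$. Let $B$ be one more than $b$ plus $d$ times their total.

For each group $j$ and each subset of it, form the number $z=(\text{sum of the subset})+B(d+1)^j$. Put $z^*=b+B\sum_{j=1}^d(d+1)^j$. Some $d$ of these numbers add up to $z^*$ exactly when they come one from each group and encode a solution. Replace each $z$ by $dz-z^*$.

This gives integers $w_1,\dots,w_m$ of $O(v)$ bits, with $m=2^{O(\sqrt v)}$. The instance is solvable if and only if $d$ of the $w_i$, with distinct indices, sum to zero.

### B.2 The Dataset

Let $K$ and $W_0$ be large integer constants, to be fixed later, and put $W=W_0+1/d$. Choose a prime $k\in[2^{K\sqrt v},2^{K\sqrt v+1}]$. For large $K$ we have $m\le k^{1/3}$. Limits below are taken as $v\to\infty$. Constants in $O(\cdot)$ may depend on $\beta$, but not on $W_0$ or $K$.

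Let $N$ be an even integer within $1$ of $3k/2$, and put $r_0=N-k$ and $P=N/2-d-1$. Choose an integer $a$ within $1$ of $\frac32\sqrt k$ such that $P_\pm=\frac12\big(k-d\pm(a-dW)\big)$ are integers. The unperturbed reporters are as follows, where $\xi\in[2,3]$ is chosen in Section B.4.

| Outcome | $+1$ | $-1$ | $W$ | $-W$ | $\xi$ | $-\xi$ |
|---|---|---|---|---|---|---|
| Treated reporters | $P_+$ | $P_-$ | $m$ | 0 | 0 | 0 |
| Control reporters | $P-P_+$ | $P-P_-$ | 0 | $d$ | 1 | 1 |

Call the $m$ units at $W$ *items*. A table is *basic* if it contains all treated units at $\pm1$ and exactly $d$ items. A basic table has size $k$ and total $a$. Its pooled set $U$ has size $N$ and total $0$.

In the final dataset, item $i$ has outcome $W+\delta(10w_i-2/d)$, and the unit at $\xi$ moves to $\xi+\delta$. Here $\delta=\big(k(1+\max|w_i|)\big)^{-C_2}$ for a large integer constant $C_2$.

We add non-reporters so that the pretest retains exactly the sizes $k,\dots,r_1$. Take $n_0=2r_0$ control units. Order all units at random, and let $V$ count the treated units that precede the $r_0$-th control. The pretest probability for size $k'$ is $\mathbb P(V\le k')$, so the smallest retained size is the $\beta$-quantile of $V$.

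Inserting one more treated unit increases $V$ by $0$ or $1$. As $n_1$ grows, the quantile therefore goes from $0$ to infinity in steps of at most one. Choose $n_1$ so that it equals $k$. Chebyshev's inequality, applied at sizes $k$ and $k-1$, gives

$$
k-Nn_1/n=O(\sqrt k).\tag{5}
$$

Thus $n_1=(2+o(1))k\ge r_1$ and $r_0/n\to1/6$. Assumption 1 holds with $r=1/7$.

Let $t_0$, $T_0$ and $p_0$ be the observed $t$, the observed statistic and the p-value of an unperturbed basic table. Its difference in means is $(3+o(1))a/k$, and its squared standard error is $(3+o(1))/k$. So $t_0^2\to27/4$, and $T_0=O(1)$ by (5).

### B.3 Tables That Are Not Basic

**Lemma 5.** *For large $W_0$ and $v$, we have $p_0<0.05$, and every retained table that is not basic has $p(S)\le p_0-k^{-1/2}$.*

*Proof.* Let $\Psi(x)=\mathbb P(Z_1^2+\psi(Z_2)\ge x)$ for independent standard normal $Z_1,Z_2$. We first show that every retained table, perturbed or not, satisfies

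$$
p(S)=\Psi(T(S))+O(k^{-1/2}).\tag{6}
$$

All but $O(m)$ outcomes in $U$ equal $\pm1$, the pooled total is $O(mW)$, and $mW^3=o(\sqrt k)$. Condition on a balanced value of $\ell_1$, and let $Z$ be the standardized treated total. By (F1), $|Z|\le\log k$ except with probability $o(k^{-1/2})$. On this event $Q_G=\ell_1+o(\sqrt k)$ and $Q_{U\setminus G}=\ell_0+o(\sqrt k)$. Also $Q_U=|U|+o(\sqrt k)$. Hence $t_S(G)=Z(1+o(k^{-1/2}))$, uniformly.

By (F3), the conditional law of $t_S(G)$ is within $O(k^{-1/2})$ of the standard normal in Kolmogorov distance. The same bound holds for the standardized $\ell_1$. Each set $\{\psi\ge x\}$ is a union of at most two half-lines, so (6) follows.

The function $\Psi$ is the survival function of $\chi^2_1$, of $\chi_2^2$, or of their equal mixture. Therefore $p_0\le e^{-27/8}+o(1)<0.05$. Moreover, $-\Psi'$ is bounded away from zero on compact subsets of $(0,\infty)$.

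A retained table that is not basic has $d+i$ items for some $1\le i\le m$, and it omits at most $i$ units at $\pm1$. Its size lies in $[k,k+i]$, and its total is at least $a+i(W-1)-o(1)$. Compared with an unperturbed basic table:

- the difference in means is larger by at least $i(W-2)/k$;
- the standard error changes by a factor $1+O(iW^2/k)$;
- the observed balance term changes by $O(i/\sqrt k)$, by (5).

Hence $T(S)-T_0\ge(W-O(1))\,i/\sqrt k$. For large $W_0$, the claim follows from (6). ∎

### B.4 Ties

Consider an unperturbed basic table $S$. The value $T_S(G)$ depends only on the *type* of $G$, meaning the number of units it takes from each column of the table in Section B.2. There are $O(k^2d^2)$ types. For each type, $T_S(G)-T(S)$ is a rational function of $\xi$ whose numerator has degree at most four.

When both arms are nonempty, $s_S(G)\ge c/k$ for every real $\xi$. This is because two of the four values $\pm1,\pm W$ must share an arm.

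**Lemma 6.** *If $T_S(G)=T(S)$ identically in $\xi$, then one arm $F\in\{G,U\setminus G\}$ has the following properties.*

*(a) It has size $k$, has total $a_F=\pm a$, and contains neither unit at $\pm\xi$.*

*(b) Either it contains all $d$ items and no unit at $-W$, or it contains no item and all $d$ units at $-W$.*

*Conversely, the identity holds if $F=G$ has these properties.*

*Proof.* As a function of $\xi$, $t(S)^2$ is positive and tends to zero at infinity. It is not constant, so both arms of $G$ are nonempty. Letting $\xi\to\infty$ gives $g_k(\ell_1)\le g_k(k)$.

If the units at $\pm\xi$ were in different arms, $\mu_S(G)$ would vanish at some real $\xi$. This would force $g_k(\ell_1)>g_k(k)$. So they share an arm. Then $t_S(G)^2\to0$ as well, the balance terms agree, and $t_S(G)^2=t(S)^2$ identically.

Let $F$ be the other arm, with size $f$ and total $a_F$. Then

$$
|\mu_S(G)|=\frac{|a_F|N}{f(N-f)},\qquad s_S(G)^2=\text{const}+\frac{2\xi^2}{(N-f)^2}.
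$$

Comparing leading terms in $\xi$ gives $|a_F|/f=a/k$. Here $da_F$ is an integer, and the prime $k$ exceeds $a$ and $d$. So $k$ divides $f$. Since $0<f<2k$, we obtain $f=k$ and $a_F=\pm a$.

The two standard errors must now agree. Because $k\ne r_0$, this forces $\sum_Fy_i^2=\sum_Sy_i^2$. So $F$ contains exactly $d$ units at $\pm W$. If $j$ of them are items, then $(2j-d)W$ is an integer, and hence $d$ divides $2j$. Thus $j\in\{0,d\}$.

For the converse, such a $G$ has the same size, absolute total and sum of squares as $S$. ∎

Choose $\xi\in[2,3]$ with denominator $k^4$, avoiding the $O(k^2d^2)$ zeros of those rational functions that do not vanish identically. The only ties are then those in Lemma 6. Every other difference $T_S(G)-T(S)$ is a nonzero rational with denominator $k^{O(1)}$.

The first and second derivatives of $t_S(G)$ in the outcomes are $k^{O(1)}$ near the unperturbed data. So for large $C_2$, the perturbation changes the sign of none of these nonzero differences.

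### B.5 Completion of the Proof

Let $S$ be basic, and put $x=10\sum w_i-2$, where the sum is over its items. The items in $S$ move by $\delta x$ in total, and $|x|\ge2$.

For a tied $G$, the items lie in one arm and have the same unperturbed outcome. At $\delta=0$, the derivative of $\log s_S(G)$ in $\delta$ is therefore $O(W|x|/k)$. The derivative of $k|\mu_S(G)|$ is listed below, up to an error $o(|x|)$ that comes from $r_0=k/2+O(1)$.

| Class | Items in $F$? | $a_F$ | Derivative | Minus the value at $G=S$ |
|---|---|---|---|---|
| 1 | yes | $a$ | $x-2$ | $0$ |
| 2 | yes | $-a$ | $-x+2$ | $4-2x$ |
| 3 | no | $a$ | $-2x-2$ | $-3x$ |
| 4 | no | $-a$ | $2x+2$ | $x+4$ |

In class 1, the two arms have the same outcomes as the observed arms, so the tie survives the perturbation exactly.

For the other classes, note that $k|\mu_S(G)|$ has the same value, of order $\sqrt k$, in all four classes. The derivative of $\log|t_S(G)|-\log|t(S)|$ is thus a positive multiple, of order $k^{-1/2}$, of the last column plus $o(|x|)$. For large $C_2$, the first-order term dominates the Taylor remainder. So the last column gives the sign of $T_S(G)-T(S)$ after the perturbation.

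- If $\sum w_i=0$, then $x=-2$. All four classes are counted, and $p(S)=p_0$.
- If $\sum w_i\ge1$, then $x\ge8$, and class 3 is lost.
- If $\sum w_i\le-1$, then $x\le-12$, and class 4 is lost.

It remains to bound the probabilities of classes 3 and 4 from below. Take $F=G$. This fixes the assignments of the $2d+2$ units of $U$ at $\pm W$ and $\pm\xi$. It also requires $\frac12\big(k-d\pm(a_F+dW)\big)$ treated units at $\pm1$, and $n_1-k$ treated units outside $U$. The first two counts are integers by the choice of $a$.

View complete randomization as independent assignment with probability $\pi=n_1/n\to2/3$, conditioned on the total being $n_1$. By (5), each of the three counts is within $O(\sqrt k)$ of its binomial mean. By Stirling's formula, each has probability of order $k^{-1/2}$, and so does the conditioning event. Since $\pi(1-\pi)>1/5$ for large $v$, each class has probability at least $c_\beta5^{-d}/k$ for some $c_\beta>0$.

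Now fix $K$ so large that $c_\beta5^{-d}/k>3n^{-\kappa}$ for large $v$. With Lemma 5, we obtain

$$
p^{\rm worst}=p_0\ \text{ if the instance is solvable},\qquad p^{\rm worst}<p_0-3n^{-\kappa}\ \text{ otherwise}.
$$

Clearing denominators leaves all p-values unchanged. It gives integer outcomes of $O(\log k+v)$ bits, which is at most $(\log n)^2$ for large $K$. The dataset can be built in time $k^{O(1)}$, and $p_0$ can be computed exactly in the same time by summing over types.

Since $\log n=O(K\sqrt v)$, an algorithm as in the theorem would solve Subset Sum with bounded error in time $2^{o(v)}$. ∎

## Appendix C. Proof of Theorem 4

Put $x_i=y_i-\bar y_{\mathcal C}$, $A=\sum_Sx_i$, $B=\sum_Sx_i^2$ and $w=k^2Q_{\mathcal C}/r_0^2$. With $h=A/\sqrt{B+w}$, we have $t(S)^2=h^2/(1-h^2/k)$. This is increasing in $h^2$ and is at least $h^2$.

*Part (i).* Every table of size $k$ has $A>0$. Let $\eta>0$ be the minimum of $h$, and let $S$ be a minimizer with the smallest sum of ranks. Suppose $i\in S$ lies above a vacant rank $l$. The function

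$$
f(x)=A-x_i+x-\eta\sqrt{B-x_i^2+x^2+w}
$$

is concave and vanishes at $x_i$. It is nonnegative at the value of every vacant rank. By the choice of $S$, it is strictly positive at $x_l$.

Hence $f'(x_i)<0$, and $f$ is negative to the right of $x_i$. So no vacant rank has a value above $x_i$. If $j$ members of $S$ lie above the first vacancy, then $S$ has the same outcomes as $S_{k,j}$.

The inequality $f'(x_i)<0$ says that $x_i>\sqrt{B+w}/\eta$. Squaring and summing over these $j$ members gives $j<\eta^2\le t_{\min}^2$.

*Part (ii).* If some $S_{k,j}$ has $A=0$, it has $t=0$. Otherwise, two consecutive tables in the sequence $S_{k,0},\dots,S_{k,k}$ differ in one member and have totals $A'+x<0<A'+x'$. If $A'\ge0$, the first has $A^2\le x^2\le B$. If $A'\le0$, the second has $A^2\le x'^2\le B$. In either case $h^2\le1$, so $t^2\le k/(k-1)$. ∎

## References

Broderick, T., Giordano, R. and Meager, R. (2020). An automatic finite-sample robustness metric: when can dropping a little data make a big difference? arXiv:2011.14999.

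Caughey, D., Dafoe, A., Li, X. and Miratrix, L. (2023). Randomisation inference beyond the sharp null: bounded null hypotheses and quantiles of individual treatment effects. *J. R. Stat. Soc. B* 85, 1471–1491.

Chang, H. and Yu, Z. (2026). Randomization inference for the always-reporter average treatment effect. arXiv:2603.24970.

Daskalakis, C., De, A., Diakonikolas, I., Moitra, A. and Servedio, R. A. (2014). A polynomial-time approximation scheme for fault-tolerant distributed storage. *Proc. SODA*. arXiv:1307.3621.

Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.* 51, 898–902.

Freund, D. and Hopkins, S. B. (2023). Towards practical robustness auditing for linear regression. arXiv:2307.16315.

Goldstein, L. (2007). $L^1$ bounds in normal approximation. *Ann. Probab.* 35, 1888–1930.

Höglund, T. (1978). Sampling from a finite population: a remainder term estimate. *Scand. J. Statist.* 5, 69–71.

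Impagliazzo, R., Paturi, R. and Zane, F. (2001). Which problems have strongly exponential complexity? *J. Comput. System Sci.* 63, 512–530.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables, with applications. *Ann. Statist.* 11, 286–295.

Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics.* Interscience.

Lee, D. S. (2009). Training, wages, and sample selection: estimating sharp bounds on treatment effects. *Rev. Econ. Stud.* 76, 1071–1102.

Li, X., Sheng, P. and Yu, Z. (2025). Randomization inference with sample attrition. arXiv:2507.00795.

Moitra, A. and Rohatgi, D. (2022). Provably auditing ordinary least squares in low dimensions. arXiv:2205.14284.

Nolen, T. L. and Hudgens, M. G. (2011). Randomization-based inference within principal strata. *J. Amer. Statist. Assoc.* 106, 581–593.

Pătraşcu, M. and Williams, R. (2010). On the possibility of faster SAT algorithms. *Proc. SODA*, 1065–1075.

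Servedio, R. A. (2007). Every linear threshold function has a low-weight approximator. *Comput. Complexity* 16, 180–209.
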